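# Stagnation of Projection Algorithms Close to the Solution in Fourier Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke's local convergence theory for Relaxed Averaged Alternating Reflections (RAAR) leaves out infinite-dimensional phase retrieval. We show that its conclusion is typically false there. We consider noiseless Fourier phase retrieval of complex objects with a support constraint in dimension $d\ge2$. The algorithms are alternating projections and RAAR with a fixed relaxation parameter $0<\beta\le1/2$. For a Baire generic object in $L^2$, they stagnate from all starting points outside a meager set. For generic objects, and almost surely for tapered Gaussian fields with power-law spectrum, the solution is a limit of spurious local best approximation points, and each of its neighborhoods contains an open set of stagnating starting points. A Gaussian white noise image with $N$ pixels has, with probability tending to one, more spurious local best approximation points than any fixed power of $N$, and its relative radius of convergence is $o(N^{-1/2})$. For arbitrary parameter schedules in a compact subinterval of $]0,1[$ we prove a weaker statement: there are open sets of pixel images whose radius of convergence is as small as we please.

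**Keywords:** Best approximation pair, phase retrieval, error reduction, relaxed averaged alternating reflections, spurious local minimum, winding number.

**AMS subject classifications.** 90C26, 65K10, 49N45, 78A46, 42B10

## 1. Introduction

Phase retrieval asks for a point in $A\cap B$, where $A$ is the subspace of functions with a prescribed support and $B$ is the set of functions with a prescribed Fourier magnitude. Two standard methods are alternating projections, known in optics as error reduction [5, 7], and the RAAR algorithm [12].

Luke [13, Theorem 3.12 and Proposition 3.11] gave a local theory of RAAR in Hilbert space. His principal assumptions are prox-regularity of $B$ and local firm nonexpansiveness of the iteration. His conclusion, near a solution, is weak convergence to a solution, even with small summable errors. He points out that the infinite-dimensional problem of [3] is not covered, and he conjectures that firm nonexpansiveness can be dropped in the prox-regular case.

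Later work in finite dimensions has been encouraging. Noll and Rondepierre [16] proved local convergence of error reduction for subanalytic constraints, and Noll [15] treated the inconsistent case. Luke and Martins [14] proved local linear convergence of RAAR under regularity assumptions, and Li and Zhou [11] did so for structured illuminations. With enough Gaussian measurements in place of Fourier measurements, the intensity least squares objective has no spurious local minima at all [20]. One might therefore expect the infinite-dimensional problem to need only a better proof.

Our purpose is to show that the conclusion itself fails, and that it fails for typical objects. In Section 2 we construct barriers that confine alternating projections and RAAR with $\beta\le1/2$. Section 3 contains our main results for the continuum. By Theorem 3.2, for a generic object these algorithms fail from a generic starting point. By Theorem 3.3, spurious local best approximation points accumulate at the solution, both generically and almost surely for a family of Gaussian fields. In Section 4 we turn to pixel images. Theorem 4.1 gives a superpolynomial lower bound on the number of spurious local minima of a white noise image, and an upper bound on its radius of convergence. Theorem 4.2, our only result that allows $\beta>1/2$, limits the strategy of filtering out local minima by increasing $\beta$ [13, Remark 3.10].

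Stagnation has long been observed numerically [6]. The closest earlier work is that of Seldin and Fienup [19], who related it experimentally to nearby ambiguous objects for very small arrays, and that of Barnett, Epstein, Greengard and Magland [2], who analyzed nontransversality and constructed nearly ambiguous images, among them sums of spectrally separated pieces. Noll [15] has a nonconvergence example with an irregular prior set. Phase retrieval is also known not to be uniformly stable in infinite dimensions [1, 4].

We borrow zero flipping from Walther [22], and the use of nearly ambiguous, spectrally separated perturbations from [2, 4, 19]. Near ambiguity alone does not produce a local minimum. We add a topological invariant that separates components of a sublevel set, and a local proof that certain components contain no solution. To our knowledge, provable stagnation for typical objects has not been established before in this problem.

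### 1.1. Basic Tools and Results

Throughout, $d\ge2$, functions are complex valued, and $\mathcal H$ is regarded as a real Hilbert space. We treat two models together.

**(C) The continuum.** Let $D$ be a nonempty open set with closure in $]-\pi,\pi[^d$. Any bounded open set has this form after dilation. Let $\mathcal H=L^2(\mathbb R^d)$, and let $A$ consist of the functions vanishing a.e. outside $D$. Let $\hat x$ be the unitary Fourier transform with kernel $e^{-it\cdot\xi}$, let $\mu$ be Lebesgue measure, and put $\Xi=\mathbb R^d$ and $e_k(t)=e^{ik\cdot t}$.

**(P) Pixel images.** Fix an integer oversampling factor $q\ge2$. Let $N=M^d$, $\Xi=[-M/2,M/2[^d$ and $I=\Xi\cap\mathbb Z^d$. Let $\mathcal H=\ell^2((\mathbb Z/qM\mathbb Z)^d)$, and let $A$ consist of the arrays supported in $I$. Put
$$\hat x(\xi)=N^{-1/2}\sum_l x_l\,e^{-2\pi i\,l\cdot\xi/M}\quad(\xi\in q^{-1}\mathbb Z^d),\qquad e_k(l)=e^{2\pi i\,k\cdot l/M}.$$
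Here $\mu$ is $q^{-d}$ times counting measure on $q^{-1}\mathbb Z^d$, and $\hat x$ is $M$-periodic.

In both models $\|x\|^2=\int_\Xi|\hat x|^2d\mu$. A *site* is a point $k\in\mathbb Z^d$, taken modulo $M$ in (P). The transform of $e_kx$ is $\hat x(\cdot-k)$. Let $\mathcal E$ be the class of entire functions on $\mathbb C^d$ that are Fourier transforms of finite complex measures on $[-\pi,\pi]^d$. For $a\in A$ we regard $\hat a$ as an element of $\mathcal E$, summing over $l\in I$ in (P). We write $F^*(z)=\overline{F(\bar z)}$.

An *object* $u\in A$ defines the closed set
$$B=B_u=\{x\in\mathcal H: |\hat x|=|\hat u|\ \ \mu\text{-a.e.}\}.$$
The projection $P_Bx$ consists of those $b\in B$ with $\hat b=|\hat u|\,\hat x/|\hat x|$ wherever $\hat x\neq0$. Thus $\operatorname{dist}_B(x)$ is the $L^2(\Xi,\mu)$ norm of $|\hat x|-|\hat u|$. We write
$$P=P_A,\qquad Q=\mathrm{Id}-P,\qquad \operatorname{res}(x)=\operatorname{dist}_A(x)+\operatorname{dist}_B(x).$$
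A *solution* is any point of $A\cap B$. As in [13], a *local best approximation point* is a local minimizer $f$ of $\operatorname{dist}_A$ on $B$. We call it *spurious* if $f\notin A$.

**Lemma 1.1.** *Every solution $v$ satisfies $\hat v\hat v^*=\hat u\hat u^*$ on $\mathbb C^d$. The set $P(B)$ is relatively compact.*

*Proof.* The identity holds on $\mathbb R^d$, and hence on $\mathbb C^d$. In (P) this uses that both sides are trigonometric polynomials of degree less than $M$ in each variable, sampled at $qM\ge2M$ points per period.

Compactness is trivial in (P). In (C), restriction to frequencies $|\xi|\le R$ followed by $P$ is a Hilbert–Schmidt operator. It approximates $P$ uniformly on $B$ as $R\to\infty$ (compare [18]). □

Since $A$ is a subspace, the RAAR mapping $\frac\beta2(R_AR_B+\mathrm{Id})+(1-\beta)P_B$, where $R_C=2P_C-\mathrm{Id}$, gives the following iteration.

**Algorithm 1.2** (RAAR). *Choose $x_0\in\mathcal H$. For $n\ge0$ choose $b_n\in P_Bx_n$ and set*
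$$x_{n+1}=Pb_n+\beta Qx_n+(1-2\beta)Qb_n+\epsilon_n.\tag{1.1}$$

The resulting *orbit* is *exact* if all $\epsilon_n=0$. Exact orbits with $\beta=1/2$ and $x_0\in A$ are those of alternating projections, $x_{n+1}\in P_AP_Bx_n$.

**Definition 1.3.** An orbit *stagnates* if $\liminf_n\operatorname{dist}_A(b_n)>0$.

If an orbit stagnates and $\epsilon_n\to0$, then no weak cluster point of $\{x_n\}$ or $\{b_n\}$ is a solution. Indeed, such a point would be a weak cluster point of $\{Pb_n\}$ with norm $\|u\|$, whereas $\|Pb_n\|^2=\|u\|^2-\operatorname{dist}_A^2(b_n)$.

A property is *generic* if it holds on a residual set. We use the Kuratowski–Ulam theorem in the following form [17, Chapter 15]: if $X,Y$ are separable metric spaces and $\mathcal S\subset X\times Y$ is nowhere dense, then $\{y:(x,y)\in\mathcal S\}$ is nowhere dense for a residual set of $x$.

## 2. Traps

### 2.1. A topological invariant

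Fix $\alpha>d$ and a weight $\omega(\xi)=c(1+|\xi|)^{-\alpha}$, with $c>0$ so small that $\sum_{j\in\mathbb Z^d}\omega(\xi+j)\le1$. For a site $k$ and an amplitude $\delta>0$ put
$$\|F\|_\omega^2=\int_{\mathbb R^d}|F|^2\omega\,d\mu,\qquad Z_{k,\delta}\,x=\delta^{-1}\hat x(k+\cdot).$$
In both models
$$\|Z_{k,\delta}\,x\|_\omega\le\|x\|/\delta.\tag{2.1}$$
In (C), dominated convergence gives $\|Z_{k,\delta}\,x\|_\omega\to0$ as $|k|\to\infty$, for fixed $x$ and $\delta$.

Choose $g\in C_c^\infty(D)$ whose Fourier transform $G$ has no zero on the polydisc $\{|z_j|\le2\text{ for all }j\}$. A nonnegative bump with small support will do. In (P) take $D=\,]-1,1[^d$ for this purpose. Define
$$W(z)=(z_1-i)(z_2-i)G(z),\qquad W'(z)=(z_1-i)(z_2+i)G(z).$$
These are the Fourier transforms of functions $w,w'\in C_c^\infty(D)$, and $|W|=|W'|$ on $\mathbb R^d$.

Let $\Delta=\{\zeta\in\mathbb C:|\zeta-i|<1\}$, and consider the subsets
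$$\Pi=\overline\Delta\times\overline\Delta\times\{0\},\qquad T=\partial\Delta\times\partial\Delta\times\{0\}$$
of $\mathbb C^d$. If $F$ has no zero on the torus $T$, let $\nu(F)\in\mathbb Z^2$ be the pair of its winding numbers along the first and second circles. Then $\nu$ is additive under products, $\nu(W)=(1,1)$, and $\nu(W')=(1,0)$.

**Lemma 2.1** (local rigidity). *There is $\eta_0>0$, independent of $M$ in (P), such that the following hold for all $F\in\mathcal E$.*

(i) *If $\||F|-|W|\|_\omega<2\eta_0$, then $F$ has no zero on $T$.*

(ii) *If $\|F-W\|_\omega<\eta_0$, then $\nu(F)=(1,1)$ and $F^*$ has no zero on $\Pi$.*

(iii) *If $\|F-W'\|_\omega<\eta_0$, then $\nu(F)=(1,0)$.*

*Proof.* Let $\varphi\in C_c^\infty(]-2\pi,2\pi[^d)$ equal $1$ on $[-\pi,\pi]^d$, and put $\Phi(z)=(2\pi)^{-d}\int\varphi(t)e^{-it\cdot z}dt$. Every $F\in\mathcal E$ satisfies
$$F(z)=\int F(\xi)\,\Phi(z-\xi)\,d\mu(\xi).\tag{2.2}$$
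It suffices to check this for $F(z)=e^{-it\cdot z}$ with $t\in[-\pi,\pi]^d$. In (C) it is then Fourier inversion for $\varphi(t)e^{-it\cdot z}$. In (P) it is the Fourier series of that function on a cube of side $2\pi q\ge4\pi$.

The kernel $\Phi$ decreases rapidly in real directions. By the Cauchy–Schwarz inequality,
$$|F(z)|\le C_R(1+|z|)^{\alpha/2}\|F\|_\omega\qquad(|\operatorname{Im}z|\le R).\tag{2.3}$$
Since $W^*$ has no zero on $\Pi$, this proves (ii) and (iii) for small $\eta_0$.

Suppose that (i) fails for every $\eta_0$. Then there are $F_j\in\mathcal E$, each with a zero on $T$, such that $\||F_j|-|W|\|_\omega\to0$. By (2.3) and Montel's theorem, a subsequence converges to an entire function $F$. The convergence is locally uniform, weak in $L^2(\omega\mu)$, and valid in tempered distributions on $\mathbb R^d$. So $F$ has a zero on $T$, satisfies (2.2), has spectrum in $[-\pi,\pi]^d$, and obeys $|F|=|W|$ on the support of $\mu$.

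By (2.2), $F$ decreases rapidly on $\mathbb R^d$. Thus $|F|^2-|W|^2$ is an $L^2$ function with spectrum in $[-2\pi,2\pi]^d$ that vanishes on the support of $\mu$. It vanishes identically; in (P) this is the sampling theorem, since $q\geq 2$. Hence $FF^*=WW^*$. But $WW^*$ has no zero on $T$, a contradiction. □

Call $z$ a *singular zero* of $U$ if $U=\partial_1U=\partial_2U=0$ at $z$. The function $W$ has one, where its two linear factors vanish together. The next lemma shows that once this crossing is removed, one factor can no longer be flipped without the other.

**Lemma 2.2** (no exact flip). *Let $U,F$ be entire with $FF^*=UU^*$. Suppose that $U$ has no zero on $T$, that $\nu(U)=(1,1)$, that $U^*$ has no zero on $\Pi$, and that $U$ has no singular zero on $\Pi$. Then $\nu(F)\ne(1,0)$.*

*Proof.* We suppress the coordinates $z_3=\dots=z_d=0$. Suppose that $\nu(F)=(1,0)$. Since $\nu(U^*)=(0,0)$, we have $\nu(F^*)=(0,1)$.

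The second winding number of $F$ is zero, so by the argument principle $F$ has no zero on $\partial\Delta\times\overline\Delta$. The first is one. Hence for every $z_2\in\overline\Delta$ the function $F(\cdot,z_2)$ has exactly one zero $\phi(z_2)\in\Delta$, and $\phi$ is continuous. In the same way, $F^*(z_1,\psi(z_1))=0$ for a continuous map $\psi:\overline\Delta\to\Delta$.

By Brouwer's theorem $\phi\circ\psi$ has a fixed point, so $F$ and $F^*$ have a common zero in $\Pi$. This is a singular zero of $FF^*=UU^*$. Since $U^*$ does not vanish there, it is a singular zero of $U$, a contradiction. □

We call $u$ *nonsingular at $k$* if $\hat u(k+\cdot)$ has no singular zero on $\Pi$. This is an open condition on $u$. Sard's theorem, applied to $\Psi_0/\Psi$, gives the following fact.

**(S)** *If $\Psi_0,\Psi$ are holomorphic on an open subset of $\mathbb C^2$ and $\Psi$ has no zero there, then $\Psi_0+c\Psi$ has no singular zero there for almost every $c\in\mathbb C$.*

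Applying (S) to $u+ce_kg$ shows that in (C) the objects nonsingular at $k$ are dense in $A$.

**Definition 2.3.** For $\rho>0$ let $\Lambda_\rho=\{a\in A:\operatorname{dist}_B(a)<\rho\}$. A *$\rho$-trap* is a connected component of $\Lambda_\rho$ that contains no solution.

Traps are open in $A$ and invariant under multiplication by unimodular constants.

**Proposition 2.4** (existence of traps). *Suppose that $\|Z_{k,\delta}u-W\|_\omega<\eta_0$, and let $\rho=\eta_0\delta$. Then $a\mapsto\nu(Z_{k,\delta}a)$ is defined and constant on each component of $\Lambda_\rho$. If $u$ is nonsingular at $k$, every component on which it equals $(1,0)$ is a $\rho$-trap.*

*Proof.* For $a\in\Lambda_\rho$, apply (2.1) to $a-b$ with $b\in P_Ba$. This gives $\||Z_{k,\delta}a|-|W|\|_\omega<2\eta_0$. By Lemma 2.1(i) the winding numbers are defined, and by (2.3) they are locally constant. If $v$ is a solution, Lemmas 1.1 and 2.1(ii) allow us to apply Lemma 2.2 with $U=Z_{k,\delta}u$ and $F=Z_{k,\delta}v$. □

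### 2.2. Confining the iterates

We will use the following observation. If $a\in A$, $b\in B$ and $\|a-b\|<\rho$, then the whole segment from $a$ to $Pb$ is at distance less than $\rho$ from $b$. Therefore
$$a\text{ and }Pb\text{ lie in the same component of }\Lambda_\rho.\tag{2.4}$$

**Proposition 2.5** (traps contain local minima). *For every $\rho$-trap $\Omega$ there is a spurious local best approximation point $f$ with $Pf\in\Omega$ and*
$$0<\|f-Pf\|=\min_\Omega\operatorname{dist}_B<\rho.$$

*Proof.* Take a minimizing sequence $a_j\in\Omega$ and $b_j\in P_Ba_j$. By (2.4), $Pb_j$ is also a minimizing sequence in $\Omega$. By Lemma 1.1 it has a cluster point $a$. This point lies in $\Lambda_\rho$, and hence in $\Omega$. So the minimum is attained, and it is positive because $\Omega$ contains no solution.

Let $f\in P_Ba$. Then $Pf\in\Omega$, and minimality forces $Pf=a$. For $b\in B$ near $f$ we have $Pb\in\Omega$, so $\|b-Pb\|\ge\operatorname{dist}_B(Pb)\ge\|f-Pf\|$. □

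The next proof uses a merit function of the kind employed for Douglas–Rachford splitting in [10, 21].

**Proposition 2.6** (confinement). *Let $0<\beta\le1/2$.*

(i) *If $Px_0$ lies in a $\rho$-trap and $\operatorname{res}(x_0)+\sum_n\|\epsilon_n\|<\sqrt\beta\,\rho/4$, then the orbit stagnates.*

(ii) *Every exact orbit that does not stagnate satisfies $\liminf_n\operatorname{res}(x_n)=0$.*

*Proof.* Let $\theta=(1-2\beta)/(1-\beta)\in[0,1[$. Starting from $a_0=Px_0$, $y_0=0$ and $r_0=Qx_0$, define
$$a_{n+1}=Pb_n,\qquad y_{n+1}=\beta y_n+(1-\beta)Qb_n,\qquad r_{n+1}=\beta Qr_n+\epsilon_n.$$
By (1.1), $x_n=a_n+\theta y_n+r_n$. Moreover $\sum\|r_n\|\le2(\|Qx_0\|+\sum\|\epsilon_n\|)$. Put
$$\begin{aligned}J_n(b)&=\|a_n+\theta y_n-b\|^2+\theta(1-\theta)\|y_n\|^2\\&=\|a_n-Pb\|^2+\theta\|y_n-Qb\|^2+(1-\theta)\|Qb\|^2,\end{aligned}$$
and let $\ell_n=J_n(b_n)^{1/2}$. The second expression gives
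$$J_n(b_n)-J_{n+1}(b_n)\ge\theta(1-\beta^2)\|y_n-Qb_n\|^2.\tag{2.5}$$
Since $b_{n+1}$ is a nearest point of $B$ to $x_{n+1}$, the first expression gives
$$\ell_{n+1}\le J_{n+1}(b_n)^{1/2}+2\|r_{n+1}\|\le\ell_n+2\|r_{n+1}\|.\tag{2.6}$$
Also $\ell_0\le\operatorname{dist}_B(x_0)+\|r_0\|$.

(i) Summing (2.6), we get $\ell_n\le4(\operatorname{res}(x_0)+\sum_j\|\epsilon_j\|)<\sqrt\beta\,\rho$. On the other hand,
$$\ell_n^2\ge(1-\theta)\|a_n-b_n\|^2\ge\beta\|a_n-b_n\|^2.$$
By (2.4) every $a_n$ lies in the trap $\Omega$ containing $a_0$. Hence
$$\operatorname{dist}_A(b_n)=\|b_n-a_{n+1}\|\ge\min_\Omega\operatorname{dist}_B>0.$$

(ii) By (2.6), $\ell_n$ converges and $J_{n+1}(b_n)^{1/2}$ has the same limit. So (2.5) gives $\theta(y_n-Qb_n)\to0$. Thus $x_{n+1}=Pb_n+\theta Qb_n+o(1)$, and $\operatorname{res}(x_{n+1})\le\|Qb_n\|+o(1)$. □

### 2.3. Finding traps near the object

Wherever $\hat u$ resembles $W$, we can exchange $W$ for $W'$ at little cost. Let $Y=W'-W$. In (C) put $h=w'-w$. In (P) define $h$ by $\hat h(\xi)=\sum_{j\in\mathbb Z^d}Y(\xi+Mj)$. By Poisson summation its entries are proportional to $(w'-w)(2\pi l/M)$, so again $h\in A$. In both cases $\|h\|\le C_0$, with $C_0$ independent of $M$.

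**Lemma 2.7** (flipping). *Given $K\in\mathbb N$ and $\eta>0$, there are $\eta_1\in\,]0,\eta[$, $R>0$ and $M_0$ with the following property, where $M\ge M_0$ in (P). Let $\delta>0$, and let $S$ be a set of sites at mutual distances greater than $2R$ such that $\|Z_{k,\delta}u-W\|_\omega<\eta_1$ for all $k\in S$. If $S'\subset S$ has at most $K$ elements, then $a=u+\delta\sum_{k\in S'}e_kh$ satisfies $\operatorname{dist}_B(a)<\eta\delta$ and*
$$\|Z_{k,\delta}a-W'\|_\omega<\eta\quad(k\in S'),\qquad\|Z_{k,\delta}a-W\|_\omega<\eta\quad(k\in S\setminus S').$$

*Proof.* By scaling we may take $\delta=1$. Let $Y_R=Y\mathbf 1_{\{|\xi|\le R\}}$, extended $M$-periodically in (P), where $M>2R$. Put
$$\tau=\|\hat h-Y_R\|_{L^2(\Xi,\mu)}+2\sup_{\mathbb R^d}|Y|\,\Big(\int_{|\xi|>R}\omega\,d\mu\Big)^{1/2}.$$
Since $Y$ decreases rapidly, we can choose $R$, and then $M_0$, so that $K\tau<\eta/2$.

For $k\in S$ we have $Z_{k,1}a=Z_{k,1}u+\sum_{l\in S'}\hat h(k-l+\cdot)$. A term with $l\ne k$ has $\omega$-norm at most $\tau$, because $Y_R(k-l+\cdot)$ vanishes on $\{|\xi|\le R\}$. A term with $l=k$ is within $\tau$ of $Y$. This proves the displayed estimates when $\eta_1<\eta/2$.

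The functions $Y_R(\cdot-k)$, $k\in S'$, have disjoint supports. On $\mathbb R^d$ we have $|W+Y|=|W|$, and so $\big||U+Y|-|U|\big|\le2|U-W|$ for any $U$. Taking $U=Z_{k,1}u$ on each support gives
$$\operatorname{dist}_B(a)\le K\tau+2K\eta_1\max_{|\xi|\le R}\omega(\xi)^{-1/2}.$$
This is less than $\eta$ for small $\eta_1$. □

The last lemma of this section finds the pattern $W$ in random objects. Let $\gamma_k$ be independent standard complex Gaussian variables indexed by sites. We consider random functions
$$F_k=\sum_{j\in\mathbb Z^d}\gamma_{k+j}\psi_{k,j},$$
where the $\psi_{k,j}\in L^2(\omega\mu)$ are deterministic, and $\psi_{k,j}=0$ for $j\notin I$ in (P).

**Lemma 2.8** (occurrence of the pattern). *Let $\psi_j\in L^2(\omega\mu)$ satisfy $\sum_j\|\psi_j\|_\omega^2<\infty$, and suppose that $W$ lies in their closed complex span. Given $\eta,\varepsilon>0$, there are $p,\kappa>0$ and an arbitrarily large integer $L$ with the following property, where $M>2L$ in (P). Let $S$ be a finite set of at least $8/(p\varepsilon)$ sites such that the boxes $k+[-L,L]^d$, $k\in S$, are disjoint, and*
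$$\sum_j\|\psi_{k,j}-\psi_j\|_\omega^2<\kappa\qquad(k\in S).$$
*Then, with probability at least $1-\varepsilon$, at least $p\,\#S/4$ sites $k\in S$ satisfy $\|F_k-W\|_\omega<\eta$.*

*Proof.* The Gaussian series with coefficients $\psi_j$ converges in mean square, and the support of its law is their closed span. So it lies within $\eta/2$ of $W$ with some probability $2p>0$.

Put $F_k^L=\sum_{|j|_\infty\le L}\gamma_{k+j}\psi_j$. For all large $L$, the events $\|F_k^L-W\|_\omega<\eta/2$, $k\in S$, are independent and have probability at least $p$. By Chebyshev's inequality, fewer than $p\,\#S/2$ of them occur with probability at most $4/(p\,\#S)\le\varepsilon/2$.

Next,
$$\mathbb E\|F_k-F_k^L\|_\omega^2\le\kappa':=2\kappa+2\sum_{|j|_\infty>L}\|\psi_j\|_\omega^2.$$
By Markov's inequality, the probability that $\|F_k-F_k^L\|_\omega\ge\eta/2$ at $p\,\#S/4$ or more sites is at most $16\kappa'/(p\eta^2)$. Choose $L$ and $\kappa$ to make this at most $\varepsilon/2$. □

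## 3. The Infinite-Dimensional Problem

Throughout this section we work in model (C).

### 3.1. Generic starting points

The projection $P_B$ is multivalued at $x$ when $u\ne0$ and $\hat x$ vanishes on a set of positive measure. We first show that generic orbits avoid such points.

**Lemma 3.1** (nondegenerate orbits). *There is a residual set $\mathcal H_0\subset\mathcal H$ such that, for every $u\in A$ and $0<\beta\le1/2$, every exact orbit starting in $\mathcal H_0$ satisfies $\hat x_n\ne0$ a.e. for all $n$. The same conclusion holds for alternating projections whenever $u,x_0\in A\setminus\{0\}$.*

*Proof.* Rewrite (1.1) as $x_{n+1}=\beta x_n+(1-2\beta)b_n+v_n$, where $v_n=\beta P(2b_n-x_n)\in A$. The shrinkage map $\operatorname{sh}(z,\tau)=\max(|z|-\tau,0)\,z/|z|$, with value $0$ at $z=0$, is Lipschitz on $\mathbb C\times[0,\infty[$. Since $\hat b_n$ has the phase of $\hat x_n$ wherever $\hat x_n\neq0$,
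$$\hat x_n=\beta^{-1}\operatorname{sh}\big(\hat x_{n+1}-\hat v_n,\ (1-2\beta)|\hat u|\big)\quad\text{a.e.}$$
The functions $\hat v_n$ and $|\hat u|$ are bounded and Lipschitz. Suppose that some $\hat x_n$ vanishes on a set of positive measure. Backward substitution shows that $\hat x_0$ agrees a.e. on that set with a bounded Lipschitz function.

Let $\mathcal Z_j$ be the set of $x$ such that $\hat x$ agrees, on a subset of $\{|\xi|\le j\}$ of measure at least $1/j$, with a $j$-Lipschitz function bounded by $j$. It suffices to show that each $\mathcal Z_j$ is closed and has empty interior.

For closedness, take a convergent sequence in $\mathcal Z_j$. Pass to a subsequence along which the transforms converge a.e. and the Lipschitz functions converge uniformly on the ball. The two limits agree a.e. on the upper limit of the coincidence sets, which has measure at least $1/j$.

For the interior, consider functions whose transform is affine, with derivative of norm greater than $j$, on each cube of some grid covering the ball. They are dense, because they approximate step functions. None lies in $\mathcal Z_j$, because two Lipschitz functions have the same derivative a.e. on their coincidence set.

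For alternating projections, a nonzero $x_n\in A$ has an entire transform, which is nonzero a.e. Also $\langle x_n,x_{n+1}\rangle=\int|\hat u||\hat x_n|>0$, so $x_{n+1}\ne0$. □

**Theorem 3.2** (generic stagnation). *Consider model (C).*

(i) *Fix $0<\beta\le1/2$. For generic $u\in A$, the set of $x_0\in\mathcal H$ from which some exact RAAR orbit does not stagnate is meager in $\mathcal H$.*

(ii) *For generic $u\in A$, the set of $x_0\in A$ from which some orbit of alternating projections does not stagnate is nowhere dense in $A$.*

*Proof.* In case (i) let $X=\mathcal H$ and $\mathcal G=A\times\mathcal H_0$. In case (ii) let $\beta=1/2$, $X=A$ and $\mathcal G=(A\setminus\{0\})^2$. By Lemma 3.1 each pair $(u,x_0)\in\mathcal G$ has a unique exact orbit. Let $\mathcal S\subset\mathcal G$ be the set of pairs whose orbit does not stagnate. By the Kuratowski–Ulam theorem it suffices to prove that $\mathcal S$ is nowhere dense in $A\times X$.

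Let $O$ be an open set containing a pair $(u,x_0)\in\mathcal S$. We will find a nonempty open subset of $O$ that misses $\mathcal S$. Choose $\delta>0$ such that $O$ contains all pairs within $2\delta\|w\|$ of $(u,x_0)$ in each coordinate, and let $\rho=\eta_0\delta$. By Proposition 2.6(ii) we can fix $n$ with $\operatorname{res}(x_n)<\sqrt\beta\,\rho/4$.

We add $w$ to the object and $w'$ to the starting point, both at a high frequency. Let $|k|\to\infty$, and consider arbitrary pairs in $A\times X$ of the form
$$u^k=u+\delta e_kw+o(1),\qquad x_0^k=x_0+\delta e_kw'+o(1),\tag{3.1}$$
with arbitrary exact orbits $(x_l^k,b_l^k)$ for the sets $B_{u^k}$. We claim that for each fixed $l$,
$$x_l^k=x_l+\delta e_kw'+o(1),\qquad b_l^k=b_l+\delta e_kw'+o(1).\tag{3.2}$$

Assume the first relation, and fix $R$. We examine $\hat b_l^k$ on three regions.

- On $\{|\xi|\le R\}$ we have $|\hat u^k|\to|\hat u|$ and $\hat x_l^k\to\hat x_l$ in $L^2$. Since $\hat x_l\ne0$ a.e., the phases converge in measure. Hence $\hat b_l^k\to\hat b_l$ in $L^2$ on this ball.
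- On $\{|\xi-k|\le R\}$, after translation by $k$, the corresponding limits are $\delta|W|$ and $\delta W'$. Since $|W'|=|W|\neq0$ a.e., we get $\hat b_l^k(k+\cdot)\to\delta W'$ in $L^2$ on the translated ball.
- Outside both balls, each of $\hat b_l^k$, $\hat b_l$ and $\delta W'(\cdot-k)$ has norm at most $\|\hat u\|_{L^2(|\xi|>R)}+\delta\|W\|_{L^2(|\xi|>R)}+o(1)$.

Letting $R\to\infty$ gives the second relation in (3.2). Since $e_kw'\in A$, equation (1.1) then gives the first relation for $l+1$. This proves the claim by induction.

It follows that, for large $|k|$,
$$\|Z_{k,\delta}u^k-W\|_\omega<\eta_0,\qquad\|Z_{k,\delta}Px_n^k-W'\|_\omega<\eta_0,\qquad\operatorname{res}(x_n^k)<\sqrt\beta\,\rho/4,\tag{3.3}$$
where the residual refers to $B_{u^k}$. The $o(1)$ terms in (3.1) and the orbits were arbitrary. Hence for some large $k$, (3.3) holds for all orbits of all pairs in the open ball of radius $1/|k|$ about $(u+\delta e_kw,\ x_0+\delta e_kw')$. We may assume that this ball lies in $O$.

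The pairs in this ball whose object is nonsingular at $k$ form a nonempty open set. For each of them, $\operatorname{dist}_B(Px_n^k)\le\operatorname{res}(x_n^k)<\rho$. By Lemma 2.1(iii) and Proposition 2.4, $Px_n^k$ lies in a $\rho$-trap. Proposition 2.6(i), applied from step $n$, shows that the orbit stagnates. □

### 3.2. Accumulation at the solution

Generic elements of $L^2$ are rough, so we also consider random objects of any prescribed finite smoothness. Let $\chi\in C_c^\infty(\mathbb R^d)$ satisfy $\{\chi\ne0\}=D$, let $s>d/2$, and put
$$u=\chi\sum_{j\in\mathbb Z^d}\sigma_j\gamma_je_j,\qquad\sigma_j=(1+|j|)^{-s},\tag{3.4}$$
with independent standard complex Gaussian coefficients $\gamma_j$.

**Theorem 3.3** (failure of local convergence). *In model (C), the following hold for generic $u\in A$, and almost surely for the random object (3.4).*

(i) *There is a sequence of spurious local best approximation points converging in norm to $u$.*

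(ii) *For every $0<\beta\le1/2$ and every neighborhood of $u$ in $\mathcal H$, there are an open ball in that neighborhood, centered at a point of $A$, and a number $\varepsilon>0$ such that every orbit starting in the ball with $\sum\|\epsilon_n\|<\varepsilon$ stagnates.*

*Proof.* We first verify three properties of $u$.

(a) The object $u$ is nonsingular at every site.

(b) The support of $u$ is $\overline D$.

(c) There are sites $k_j$ and amplitudes $\delta_j\to0$ with $\|Z_{k_j,\delta_j}u-W\|_\omega\to0$.

*The generic case.* Property (a) is a countable intersection of open dense conditions. So is (b), which says that $u$ does not vanish identically on any rational ball in $D$. For (c), consider the set of $u$ such that $\|Z_{k,\delta}u-W\|_\omega<1/j$ for some $k$ and some $\delta<1/j$. It is open. It is dense because, for any $u\in A$ and $\delta<1/j$, it contains $u+\delta e_kw$ for all large $|k|$.

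*The random case.* The functions $\chi e_j$ span a dense subspace of $A$, as one sees by expanding $\phi/\chi$ in a Fourier series for $\phi\in C_c^\infty(D)$. So every nonzero continuous complex linear functional of $u$ is a nondegenerate Gaussian variable. This gives (b) almost surely.

Density also shows that the open sets $\{z:\hat\chi(z-j)\ne0\}$ cover $\mathbb C^d$. On the $j$th set, condition on all coefficients except $\gamma_j$ and apply (S) in the plane containing $k+\Pi$. A countable union over $j$ and $k$ gives (a) almost surely.

For (c), take the exponent of the weight to satisfy $\alpha>2s+d$. We have
$$Z_{k,\sigma_k}u=\sum_j\gamma_{k+j}\psi_{k,j},\qquad\psi_{k,j}=\frac{\sigma_{k+j}}{\sigma_k}\psi_j,\qquad\psi_j=\hat\chi(\cdot-j).$$
Here $\|\psi_j\|_\omega^2\le C(1+|j|)^{-\alpha}$. The ratio $\sigma_{k+j}/\sigma_k$ is at most $(1+|j|)^s$, and tends to $1$ as $|k|\to\infty$. Hence $\sum_j\|\psi_{k,j}-\psi_j\|_\omega^2\to0$. Since $w\in A$, the function $W$ is in the closed span of the $\psi_j$.

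We can therefore apply Lemma 2.8 to sites outside any given ball, with $\varepsilon$ arbitrarily small. For each $\eta>0$ there are almost surely arbitrarily large $k$ with $\|Z_{k,\sigma_k}u-W\|_\omega<\eta$. This gives (c).

*Proof of* (ii). Let $a_j=u+\delta_je_{k_j}h$ and $\rho_j=\eta_0\delta_j$. Then $a_j\to u$. Lemma 2.7 with $K=1$ gives
$$\operatorname{res}(a_j)=o(\rho_j),\qquad\|Z_{k_j,\delta_j}a_j-W'\|_\omega\to0.$$
By (a) and Proposition 2.4, $a_j$ lies in a $\rho_j$-trap $\Omega_j$ for large $j$. The hypotheses of Proposition 2.6(i) then hold for all $x_0$ near $a_j$ and all errors with small enough sum.

*Proof of* (i). We show first that the circle $\Gamma=\{cu:|c|=1\}$ is the connected component $\mathcal C$ of $u$ in $A\cap B$.

Take a real ball on which $\hat u\ne0$, and the complexification of a real line that meets it. By Lemma 1.1, the zeros on this line of all the functions $\hat v$, $v\in A\cap B$, lie in one discrete set. By the argument principle, the multiplicity at each point of that set is locally constant in $v$. So for $v\in\mathcal C$, the functions $\hat v$ and $\hat u$ have the same zeros on the line, with multiplicity. By Hadamard's theorem their ratio is the exponential of an affine function.

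Thus $\hat v/\hat u$ is unimodular on the ball, and its phase is affine along every line. The phase is therefore affine. By analytic continuation, $v$ is a translate of $u$ times a unimodular constant. By (b), no nontrivial translate of $u$ lies in $A$. Hence $\mathcal C=\Gamma$.

By Lemma 1.1, $A\cap B$ is compact. Every point of $\Lambda_\rho$ is within $\rho$ of $P(B)$, so every neighborhood of $A\cap B$ contains $\Lambda_\rho$ for small $\rho$.

Now let $O$ be a neighborhood of $\Gamma$. A component of a compact metric space has a basis of neighborhoods that are both open and closed. So $A\cap B$ is covered by disjoint open sets $O_1,O_2$ with $\Gamma\subset O_1\subset O$. For large $j$, the connected set $\Omega_j$ lies in $O_1\cup O_2$ and contains $a_j\in O_1$. Hence $\Omega_j\subset O$.

The spurious local best approximation points $f_j$ given by Proposition 2.5 therefore approach $\Gamma$. Multiplying them by suitable unimodular constants gives $f_j\to u$. □

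## 4. The Finite-Dimensional Problem

### 4.1. White noise images

In model (P), almost every object is determined by its data up to a constant phase and conjugate reflection [8, 9]. Also, $B$ is a smooth compact manifold, and hence prox-regular. The traps of Section 2 are present nonetheless.

**Theorem 4.1** (superpolynomially many traps). *In model (P), let the $N$ pixels of $u$ be independent standard complex Gaussian variables. Fix $d,q\ge2$, $K\in\mathbb N$, $\varepsilon>0$ and $0<\beta\le1/2$. With probability tending to one as $M\to\infty$, the following hold.*

(i) *There are at least $N^K$ spurious local best approximation points $f$ with $\operatorname{dist}_A(f)<\varepsilon$, no two of which differ by a constant phase.*

(ii) *There are at least $N^K$ points $a\in A$ with $\|a-u\|<\varepsilon$, lying in pairwise disjoint traps, such that every exact orbit starting sufficiently near any of them stagnates.*

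Since $\|u\|/\sqrt N\to1$ in probability, the radius of convergence about $u$ is $o(N^{-1/2})\|u\|$ in probability.

*Proof.* Let $K'=2K+1$. Choose $\delta>0$ with $K'C_0\delta<\varepsilon$ and $\rho:=\eta_0\delta<\varepsilon$. Take $\eta_1$ and $R$ from Lemma 2.7 for $K'$ and $\eta=\sqrt\beta\,\eta_0/4$. Each pixel contributes a nonvanishing exponential to $\hat u$. So (S) shows that $u$ is almost surely nonsingular at every site.

The values $\gamma_k=\hat u(k)$ form the unitary discrete Fourier transform of $u$, so they are independent standard complex Gaussian variables. Trigonometric interpolation gives
$$Z_{k,\delta}u=\delta^{-1}\sum_{j\in I}\gamma_{k+j}\Theta_M(\cdot-j),\qquad\Theta_M(\xi)=\frac1N\sum_{l\in I}e^{-2\pi i\,l\cdot\xi/M}.$$
On $\mathbb R^d$, the kernel $\Theta_M$ converges boundedly and pointwise to $\Theta(\xi)=\prod_{m=1}^d\sin(\pi\xi_m)/(\pi\xi_m)$. By Parseval's identity,
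$$\sum_{j\in I}|\Theta_M(\xi-j)|^2=1=\sum_{j\in\mathbb Z^d}|\Theta(\xi-j)|^2.$$

Put $\psi_{k,j}=\delta^{-1}\Theta_M(\cdot-j)$ for $j\in I$, and $\psi_j=\delta^{-1}\Theta(\cdot-j)$. Termwise convergence and equality of the sums of squared norms imply that $\sum_j\|\psi_{k,j}-\psi_j\|_\omega^2\to0$. The sampling series $W=\sum_jW(j)\Theta(\cdot-j)$ converges uniformly on $\mathbb R^d$. So Lemma 2.8 applies with tolerance $\eta_1$.

Use it with $L\ge R$ on a grid of $\lfloor M/(2L+1)\rfloor^d$ sites of spacing $2L+1$. For any prescribed failure probability and all large $M$, it gives a number of good sites proportional to $N$. Consequently, with probability tending to one, there is a set $S$ of at least $\sqrt N$ sites satisfying the hypotheses of Lemma 2.7.

For each $S'\subset S$ with exactly $K'$ elements, let $a_{S'}=u+\delta\sum_{k\in S'}e_kh$. Then $\|a_{S'}-u\|<\varepsilon$ and $\operatorname{res}(a_{S'})<\sqrt\beta\,\rho/4$. By Lemma 2.1,
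$$\nu(Z_{k,\delta}a_{S'})=\begin{cases}(1,0),&k\in S',\\(1,1),&k\in S\setminus S'.\end{cases}$$
By Proposition 2.4 these points lie in distinct $\rho$-traps. Their number is at least $\binom{\lceil\sqrt N\rceil}{2K+1}$, which exceeds $N^K$ for large $N$. Proposition 2.6(i) gives (ii). Proposition 2.5 and the phase invariance of traps give (i). □

### 4.2. Larger relaxation parameters

For $\beta>1/2$ the proof of Proposition 2.6 is not available. On a finite grid we can instead use linear stability at an exactly ambiguous image. Perturbing such an image is an idea from [2, 19], and linearizing RAAR at a solution is standard [11].

**Theorem 4.2** (no uniform radius of convergence). *In model (P), let $M\ge3$, $u_0\in A$, $\varepsilon>0$ and $0<\beta_-\le\beta_+<1$. There are nonempty open sets $\mathcal U\subset A$ and $\mathcal X\subset\mathcal H$ such that, for all $u\in\mathcal U$ and $x_0\in\mathcal X$,*
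$$\|u-u_0\|<\|u_0\|/\sqrt M+\varepsilon,\qquad\|x_0-u\|<\varepsilon,$$
*and the exact RAAR orbit for $B_u$ from $x_0$ stagnates for every sequence of parameters $\beta_n\in[\beta_-,\beta_+]$.*

*Proof.* Identify $A$ with the polynomials of degree at most $M-1$ in each of $z_1,\dots,z_d$. Let $\tilde a$ be obtained by reversing and conjugating the coefficient array of $a$. The solutions for the object $u$ are the $a\in A$ with $a\tilde a=u\tilde u$. If $u$ is irreducible and of full degree, they are therefore the unimodular multiples of $u$ and $\tilde u$. Almost every polynomial with given positive degrees in two or more variables is irreducible [9].

*An ambiguous image near $u_0$.* For $\zeta^M=1$, let $A_\zeta$ be the subspace of multiples of $z_1-\zeta$. The orthogonal complements of these $M$ subspaces in $A$ are mutually orthogonal. So $u_0$ is within $\|u_0\|/\sqrt M$ of some product $(z_1-\zeta_0)v_0$ with $|\zeta_0|=1$.

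Choose $\zeta$ near $\zeta_0$ with $0<|\zeta|<1$. Choose $v$ near $v_0$ that is irreducible, has degrees $(M-2,M-1,\dots,M-1)$, is nonzero at the origin and on the sampling grid, and is not proportional to its own conjugate reversal. These conditions exclude only a null set. Put
$$u_1=(z_1-\zeta)v,\qquad u'=-\zeta_0(1-\bar\zeta z_1)v.$$
These images have the same Fourier magnitude, and it has no zero on the grid. They coincide when $\zeta=\zeta_0$. We may therefore arrange that
$$\|u'-u_1\|<\varepsilon/3,\qquad\|u_1-u_0\|<\|u_0\|/\sqrt M+\varepsilon/3.$$
Comparison of irreducible factors shows that $u'$ and $\tilde u'$ are coprime, and that $u'$ is proportional to neither $u_1$ nor $\tilde u_1$.

*Attraction to $\Gamma=\{cu':|c|=1\}$.* Let $\mathcal T$ be the tangent space of $B_{u_1}$ at $u'$. If $y\in A\cap\mathcal T$, then $y\tilde u'+\tilde yu'=0$, by the sampling argument of Lemma 1.1. Coprimality and degrees force $y=cu'$ with $c$ imaginary. Thus $A\cap\mathcal T=\mathbb R\,iu'$.

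The RAAR mapping $V_\beta$ for $u_1$ is smooth near $u'$. Its derivative $L_\beta$ at $u'$ is the RAAR mapping of the subspaces $A$ and $\mathcal T$. So $L_\beta$ is firmly nonexpansive with fixed point set $A\cap\mathcal T$ [13, Section 2.1 and Lemma 2.1]. By compactness there is $\lambda<1$ such that
$$\|L_\beta y\|\le\lambda\|y\|\qquad(y\perp iu',\ \beta\in[\beta_-,\beta_+]).$$

Fix $\lambda'\in\,]\lambda,1[$. If $u'$ is a nearest point of $\Gamma$ to $x$, then $x-u'\perp iu'$. Also, $V_\beta$ commutes with constant phases. Hence, for small $\rho<\varepsilon/3$, every $V_\beta$ maps $\mathcal N=\{x:\operatorname{dist}_\Gamma(x)\le\rho\}$ into $\{x:\operatorname{dist}_\Gamma(x)\le\lambda'\rho\}$. Take $\rho$ so small that transforms of points of $\mathcal N$ have no zero on the grid, and that $\mathcal N$ misses the phase circles of $u_1$ and $\tilde u_1$.

*Perturbation.* Replacing $u_1$ by $u$ changes $P_Bx$, and hence $V_\beta x$, by at most $\|u-u_1\|$ for $x\in\mathcal N$. So $\mathcal N$ remains invariant, for all admissible $\beta$, when $\|u-u_1\|<(1-\lambda')\rho$.

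Let $\mathcal U$ be the set of such $u$ that have no solution in $\mathcal N$. It is open because $\mathcal N$ is compact. It is nonempty because it contains all irreducible $u$ close enough to $u_1$. Let $\mathcal X$ be the interior of $\mathcal N$.

Along an orbit from $\mathcal X$ we have $Pb_n=Px_{n+1}\in\mathcal N$, since $\Gamma\subset A$. If the orbit did not stagnate, some cluster point of $\{Pb_n\}$ would be a solution in $\mathcal N$, which is impossible. □

## 5. Conclusion and Open Problems

For alternating projections and for RAAR with $\beta\le1/2$, the omission of infinite-dimensional phase retrieval from [13] cannot be repaired by a better analysis. In model (C), any hypothesis that guarantees local weak convergence to a solution can hold only for a meager set of objects, and only with probability zero under (3.4). This does not contradict Luke's conjecture for prox-regular sets. For pixel images, however, the neighborhoods in any such local theorem must typically have relative radius $o(N^{-1/2})$ under the white noise model.

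Several questions remain. We do not know whether the stagnation statements of Theorems 3.2, 3.3 and 4.1 extend to $\beta>1/2$; Theorem 4.2 treats that range only on special open sets of pixel images. Meagerness does not imply probability zero, so failure from a random starting point is not settled here. We have not treated reality or nonnegativity constraints. Finally, the proof of Theorem 4.1 finds a number of usable sites proportional to $N$ but flips only boundedly many at once. We conjecture that the true number of spurious local best approximation points is exponential in $N$.
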